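# The Limits of Adaptive Learning Rates in Policy Gradient for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much softmax policy gradient on $k$-armed bandits can gain from a learning rate that depends on time and on the data. Consider the diffusion model with at least polylogarithmically many arms and polynomially bounded rates. For a small minimum gap $\Delta$ and a long horizon $n$, the best attainable regret is $\Theta(k\log(n)/\Delta^2)$. The minimax regret is $\tilde\Theta(k^{1/3}n^{2/3})$, even if the rate is chosen by an oracle that knows the means. The gap-dependent lower bound also holds in discrete time, for adaptive rates up to $1/4$ and adaptive baselines.

## 1 Introduction

Lattimore (2026a) showed that in a diffusion model of the $k$-armed bandit, policy gradient with a suitable constant learning rate has regret $O(k\log(k)\log(n)^2/\Delta^2)$. He also showed that constant rates much larger than $\Delta^2$ can fail badly. Good bandit algorithms have regret $O(k\log(n)/\Delta)$, so it is tempting to blame the constancy of the rate. One might start slowly and accelerate, normalise the gradient, or pause while a side computation identifies the best arm. We show that such devices save only logarithmic factors. With the best possible learning rate rule, policy gradient has the same worst-case rates as explore-then-commit.

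**Basic notation.** The quadratic variation of $M$ is $[M]$ and $z^+=\max(z,0)$. The letters $c$ and $C$ denote small and large positive absolute constants that may change from line to line. Time indices are often dropped inside proofs.

**Bandit notation.** The horizon is $n\ge k\ge3$, the means are $\mu\in[0,1]^k$ and the gaps are $\Delta_a=\max_b\mu_b-\mu_a$. Arm 1 is optimal unless we say otherwise. Given a $k$-dimensional Brownian motion $(B_t)$, the algorithm starts at $\theta_0=\mathbf 0$, plays $\pi_{t,a}\propto\exp(\theta_{t,a})$ and follows

$$
dX_t=\operatorname{diag}(\pi_t)\mu\,dt+\operatorname{diag}(\sqrt{\pi_t})\,dB_t,\qquad d\theta_t=\eta_t(\operatorname{Id}-\pi_t\mathbf 1^\top)\,dX_t .
$$

We write $R_t=\sum_a\pi_{t,a}\Delta_a$ and $\operatorname{Reg}_n=\int_0^nR_t\,dt$.

A *rule* is any progressively measurable process $(\eta_t)$ with values in $[0,\bar\eta]$, where $\bar\eta\ge1$. In particular, a rule may depend on $\mu$. The cap enters our bounds only through

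$$L=\log(n\bar\eta).$$

A rule is *blind* if it is a fixed non-anticipating functional of $X$ and of independent randomness, and the system has a unique law for each $\mu$. Blind rules may be tuned to $n$, $k$ and $\Delta$.

**Contribution.** Suppose that $\bar\eta\le n$.

- (a) Let $k\ge C\log(n)^3$, $\Delta\le1/\log(n)$ and $n\ge(k/\Delta^2)^4$. Over bandits with minimum gap at least $\Delta$, the best blind rule has worst-case regret $\Theta(k\log(n)/\Delta^2)$ (Theorems 2 and 4). So Lattimore's bound can be improved by a factor of order $\log(k)\log(n)$ and no more.
- (b) Let $k\ge\log(n)^C$. There is a single bandit on which every rule has regret $\tilde\Omega(k^{1/3}n^{2/3})$, and a blind rule achieves $\tilde O(k^{1/3}n^{2/3})$ on all bandits (Theorems 2 and 3). Since the rule may know the means, the obstruction lies in the dynamics.
- (c) The lower bound $\Omega(k\log(n)/\Delta^2)$ also holds for the discrete-time algorithm with Bernoulli rewards (Theorem 7).

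**Related work.** The closest result is the lower bound of Lattimore (2026a), who found that noise picks a winner among near-optimal arms while the bad arms are being eliminated. His theorem covers constant rates in $[C\Delta^2,c/k]$. He asks for a linear dependence on $k$ and leaves discrete time open. Lattimore (2026b) proves the upper bound in discrete time and suggests increasing the rate over time.

Baudry et al. (2025) show that large constant rates cause polynomial regret. Jia and Ouyang (2026) prove logarithmic regret for constant rates below $2\Delta/k$, with an additive term exponential in $k$. For exact gradients, Mei et al. (2020) prove an $\Omega(1/t)$ bound on the error for all rates in $(0,1]$.

We use the variables $\exp(-\theta_a)$. Lattimore (2026a) and Jia and Ouyang (2026) use them to bound logits from below, and Barzdukas et al. (2026) use them to analyse the noiseless flow. Our change of measure follows the idea of Lai and Robbins (1985). Lemma 9 is a crude estimate for the laggard problem studied by ben-Avraham et al. (2003).

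## 2 Policy gradient with a variable learning rate

Define

$$
x_{t,a}=e^{-\theta_{t,a}},\qquad N_t=\sum_ae^{\theta_{t,a}},\qquad u_t=\int_0^t\frac{\eta_s}{N_s}\,ds,\qquad v_t=\int_0^t\frac{\eta_s^2}{N_s}\,ds .
$$

The clock $u$ measures accumulated signal and the clock $v$ measures accumulated noise.

**Elementary properties.** The logit $\theta_a$ has drift $\eta\pi_a(R-\Delta_a)$, and

$$d[\theta_a,\theta_b]=\eta^2\pi_a(\mathbf 1_{a=b}-\pi_b)\,dt.$$

The logits sum to zero, so $N\ge k$ and $\pi_a=1/(Nx_a)\le1/(kx_a)$.

**Lemma 1.** *There are continuous local martingales $M_0,\dots,M_k$ starting at zero such that*

$$
x_{t,1}=1-\int_0^tR\,du+\frac12\int_0^t(1-\pi_1)\,dv+M_{t,0},\tag{1}
$$

$$
x_{t,a}-x_{t,1}=\Delta_au_t+\frac12\int_0^t(\pi_1-\pi_a)\,dv+M_{t,1}-M_{t,a}.\tag{2}
$$

*Moreover, $M_1,\dots,M_k$ are pairwise orthogonal with $d[M_a]=x_a\,dv$, and $[M_0]\le[M_1]$.*

*Proof.* For $a\ge1$ let $dM_a=\eta x_a\sqrt{\pi_a}\,dB_a$. Since $x_a\pi_a=1/N$, Itô's formula gives

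$$
dx_a=(\Delta_a-R)\,du+\tfrac12(1-\pi_a)\,dv-dM_a+\frac\eta N\langle\sqrt\pi,dB\rangle .
$$

The last term is common to all arms and cancels in (2). Let $M_0$ be the martingale part of $x_1$, for which $d[M_0]=x_1(1-\pi_1)\,dv$. ∎

## 3 Upper bound

We first give the blind rule that the lower bounds will match.

**Theorem 2.** *Let $\epsilon\in(0,1]$, $\delta=c/\log(n)$ and $\eta_t=\delta\epsilon\min(1,\epsilon(1+u_t))$. On every bandit,*

$$
\mathbb E[\operatorname{Reg}_n]\le n\max_{a:\Delta_a<\epsilon}\Delta_a+\frac{Ck\log(n)}{\epsilon^2}\big(1+\epsilon\log(n)\big).
$$

*Proof.* Let $\tau$ be the first time at which $t=n$, or $x_1\ge2+\epsilon u$, or

$$|x_a-x_1-\Delta_au|\ge\Delta_a(1+u)/8\quad\text{for some $a$ with }\Delta_a\ge\epsilon.$$

Below, $a$ ranges over arms with $\Delta_a\ge\epsilon$. Up to time $\tau$ we have $\eta x_1\le3\delta\epsilon^2(1+u)$ and $x_a\le x_1+2\Delta_a(1+u)$. Hence $\eta(x_1+x_a)\le8\delta\Delta_a^2(1+u)$. Since $dv=\eta\,du\le\delta\epsilon\,du$,

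$$
[M_0]\le\delta(2+\epsilon u)^2,\qquad[M_1-M_a]\le4\delta\Delta_a^2(1+u)^2 .
$$

Also $u_n\le n$. By Lemma 8 and a union bound, with probability at least $1-1/n$ we have, up to time $\tau$,

$$|M_0|\le(2+\epsilon u)/16\qquad\text{and}\qquad|M_1-M_a|\le\Delta_a(1+u)/16.$$

On this event, (1), (2) and $v\le\delta\epsilon u$ rule out the last two stopping conditions, so $\tau=n$. Equation (1) also gives $x_1\ge7/8-17u/16$. Because $x_1\ge\Delta_ax_1/2$,

$$
x_a\ge\frac{\Delta_a}2\Big(\frac78-\frac{17u}{16}\Big)+\frac{\Delta_a(7u-1)}8\ge\frac{\Delta_a(1+u)}4 .
$$

The regret due to arm $a$ is therefore

$$
\Delta_a\int_0^n\pi_{t,a}\,dt=\int_0^n\frac{\Delta_a\,du_t}{\eta_tx_{t,a}}\le\frac4\delta\int_0^n\Big[\frac1{\epsilon^2(1+u)^2}+\frac1{\epsilon(1+u)}\Big]du\le\frac{4(1+\epsilon\log(1+n))}{\delta\epsilon^2}.
$$

Sum over $a$. The remaining arms give the first term of the bound, and the failure event contributes at most $1$. ∎

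The choices $\epsilon=\Delta$ and $\epsilon=(k/n)^{1/3}$ give the upper bounds in (a) and (b).

## 4 Lower bounds

**Lower bound construction.** Let $I(j,\Delta)$ be the bandit with

$$\mu_1=1,\qquad\mu_2=\dots=\mu_j=1-\Delta,\qquad\mu_{j+1}=\dots=\mu_k=0.$$

We call arms $2,\dots,j$ the *rivals*.

The intuition is as follows. To favour arm 1 the algorithm must reduce $x_1$. Doing so at a cost of $T$ in regret injects noise of size about $\sqrt{k/T}$ into (2). Later the many bad arms make $N_t$ so large that the clock $u$ effectively stops, and the signal $\Delta u$ cannot repair an error much larger than $\Delta$.

An adaptive rule can still try to repair the error with more noise, by continuing until (2) changes sign. We defeat this by using many rivals, so that some rival is ahead at every scale.

**Theorem 3.** *Suppose that $k\ge L^C$ and $1/n\le\Delta\le c$. On $I(\lceil\sqrt k\rceil,\Delta)$, every rule satisfies*

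$$
\mathbb E[\operatorname{Reg}_n]\ge c\min\Big(\frac{k\log(k)}{\Delta^2},\ \frac{n\Delta}{L^3}\Big).
$$

*In particular, $\Delta=c(k/n)^{1/3}$ gives $\mathbb E[\operatorname{Reg}_n]\ge ck^{1/3}n^{2/3}/L^3$.*

**Theorem 4.** *Suppose that $k\ge CL^3$, $\Delta\le c$ and $n\ge(k/\Delta^2)^4$. There are two bandits with minimum gap at least $\Delta$ such that every blind rule has $\mathbb E[\operatorname{Reg}_n]\ge ck\log(n)/\Delta^2$ on one of them.*

Both proofs rest on the fact that no rule can reliably undo a rival's head start. Let

$$w_t=\int_0^t\mathbf 1\{R_s\le1/2\}\,du_s.$$

The following lemma is proved in Appendix B.

**Lemma 5.** *Suppose that $k\ge CjL^3$. For any rule on $I(j,\Delta)$, the following hold with probability at least $1-1/n$:*

- *(a) $\theta_{t,a}>-10L$ for all $a$ and all $t\le n$.*
- *(b) For all $s\le t\le n$, $\max_b\theta_{t,b}\ge\max_b\theta_{s,b}-44L^2$. If also $\theta_{s,1}\le\max_b\theta_{s,b}-55L^2$, then $\pi_{t,1}\le1/2$.*
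- *(c) $w_n<1$.*

Define the *head start* of a rival $a$ by $H_{t,a}=\theta_{t,a}-\theta_{t,1}-6\Delta$.

**Proposition 6.** *Suppose that $k\ge CjL^3$ and $1/n\le\Delta\le1/6$, and run any rule on $I(j,\Delta)$. Let $\tau$ be a stopping time and $\gamma\in(0,1]$. Let $E\in\mathcal F_\tau$ be an event on which $\tau\le n/2$ and some rival $a$ satisfies*

$$
H_{\tau,a}\ge\gamma\qquad\text{and}\qquad\gamma x_{\tau,1}\ge16\Delta .
$$

*Then $\mathbb E[\operatorname{Reg}_n]\ge c\,\gamma\,\mathbb P(E)\,n\Delta/L^3-\Delta$.*

*Proof.* Work on $E$, conditionally on $\mathcal F_\tau$, and abbreviate $H=H_{t,a}$. Define

$$
F=\log\frac{x_1H}{(3+H)\Delta(2-w)},\qquad V=HF .
$$

Let $\zeta$ be the first time from $\tau$ onwards at which $F\le0$, or $t=n$, or $w\ge1$, or $\min_b\theta_b\le-10L$, or $\max_b\theta_b\ge60L^2$. Say that the rival *survives* unless $F_\zeta\le0$.

The hypotheses give $F_\tau\ge\log2$ whenever $F_\tau$ is defined, so the rival survives if $\zeta=\tau$. Otherwise, on $[\tau,\zeta]$ the head start is bounded away from zero and $0\le V\le CL^3$.

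**Step 1: $V$ is a submartingale.** Write $V=\psi(H)+H\Lambda$, where

$$\psi(H)=H\log\frac H{3+H},\qquad\Lambda=-\theta_1-\log(\Delta(2-w)).$$

The second-order terms in Itô's formula are $\frac12\psi''(H)\,d[H]-d[H,\theta_1]$. Both are non-negative, because

$$\psi''(H)=\frac9{H(3+H)^2},\qquad d[H,\theta_1]=-\eta^2\pi_1(\pi_a+1-\pi_1)\,dt.$$

The drift of $H$ is $\eta\pi_1h$ with $h=(\pi_a/\pi_1-1)(R-\Delta)-\Delta$. Since $R-\Delta\ge-\Delta\pi_1$ and $\pi_a\ge\pi_1$,

$$
h\ge(e^{H+6\Delta}-1)(R-\Delta)^+-2\Delta.\tag{3}
$$

Using $du=\eta\pi_1x_1\,dt$, the first-order terms contribute a drift of $\eta\pi_1\Gamma$, where

$$
\Gamma=\Big(F+\frac3{3+H}\Big)h-HR+\mathbf 1\{R\le1/2\}(3+H)\Delta e^F .
$$

Suppose that $R>1/2$. We have $e^{H+6\Delta}-1\ge6\Delta+(1+6\Delta)H+H^2/2$, so (3) and $\Delta\le1/6$ give

$$
h\ge R\big[(1-2\Delta)(e^{H+6\Delta}-1)-4\Delta\big]\ge RH(1+H/3).
$$

Hence $\Gamma\ge0$. Suppose instead that $R\le1/2$. Then (3) gives $h\ge H(1+H/3)(R-\Delta)^+-2\Delta$, and so

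$$
\Gamma\ge\Delta\big[-2F-H-2+(3+H)(1+F)\big]\ge\Delta.\tag{4}
$$

The coefficients of $\eta$ and $\eta^2$ are thus separately non-negative. So $V$ is a bounded submartingale on $[\tau,\zeta]$ for every rule.

**Step 2: Survival implies linear regret.** By optional stopping and $V_\tau\ge\gamma\log2$, the rival survives with conditional probability at least $c\gamma/L^3$.

Suppose that it survives and that the event in Lemma 5 holds. On $[\tau,\zeta]$ we have $H>0$, and hence $\pi_1\le1/2$. If $\zeta<n$, then parts (a) and (c) force $\max_b\theta_{\zeta,b}\ge60L^2$. Meanwhile $F_\zeta>0$ gives $\theta_{\zeta,1}\le\log(1/\Delta)\le L$. By part (b), $\pi_1\le1/2$ on $[\zeta,n]$ as well.

Therefore $\operatorname{Reg}_n\ge n\Delta/4$ with probability at least $c\gamma\,\mathbb P(E)/L^3-1/n$. ∎

*Proof of Theorem 3.* Let $j=\lceil\sqrt k\rceil$ and $\lambda=\log(k)/68$. The assumption on $k$ ensures that $\lambda\ge1$ and that Lemma 5 applies. Define

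$$
q_t=[M_1]_t,\qquad q_\circ=(32\Delta)^2/\lambda,\qquad y_t=\sqrt{\lambda\max(q_t,q_\circ)}\ \ge32\Delta .
$$

**Step 1: The noise.** Knight's theorem (Revuz and Yor, 1999, Section V.1) says that pairwise orthogonal continuous local martingales starting at zero are independent Brownian motions evaluated at their quadratic variations, possibly on an enlarged space. Thus $M_{t,a}=\beta_a([M_a]_t)$ for independent Brownian motions $\beta_1,\dots,\beta_j$. Applied to $M_0$ alone, it gives a further Brownian motion $\beta_0$.

By Lemmas 5 and 9, with probability at least $3/4$ we have $w_n<1$ and the following for every $q\in[q_\circ,1]$:

- (i) $|\beta_a(r)|\le24\sqrt{\lambda q}$ for all $0\le a\le j$ and $r\le2q$.
- (ii) $\beta_1(q)\le\sqrt{\lambda q}$.
- (iii) Some rival $a$ has $\beta_a(r)\ge2\sqrt{\lambda q}$ for all $r\in[q/2,2q]$.

We work on this event.

**Step 2: The rivals stay comparable to arm 1.** Let $\tau$ be the first time at which $t=n$, or $x_1\le100y$, or $q=1$, or $|x_a-x_1|\ge x_1/2$ for some rival. For $t\le\tau$, every rival has $[M_a]_t\in[q_t/2,2q_t]$, and

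$$
v_t=\int_0^t\frac{dq}{x_1}\le\int_0^{q_t}\frac{dq}{100\sqrt{\lambda q}}\le\frac{y_t}4 .
$$

By (1) and (i),

$$
\Big|x_{t,1}-1+\int_0^tR\,du\Big|\le25y_t\le\frac{x_{t,1}}4.\tag{5}
$$

It follows that $x_{t,1}\le4/3$, so $y_t\le1/75$ and $q_t<1$. It also follows that $\int_0^tR\,du\le1$, so

$$u_t\le w_t+2\int_0^tR\,du\le3.$$

For every rival, (2) now gives

$$
\big|x_{t,1}-x_{t,a}-(M_{t,a}-M_{t,1})\big|\le3\Delta+y_t/8\le y_t/4.\tag{6}
$$

Together with (i), this yields $|x_{t,1}-x_{t,a}|\le49y_t<x_{t,1}/2$. Hence either $\tau=n$ or $x_{\tau,1}=100y_\tau$.

**Step 3: Three cases.** One of the following occurs, together with the event of Step 1, with probability at least $1/4$.

*Case 1: $\tau>n/2$.* Up to time $\tau$ we have $\pi_1\le3\pi_2/2$, so $\operatorname{Reg}_n\ge n\Delta/5$.

*Case 2: $\tau\le n/2$ and $q_\tau<q_\circ$.* Here $x_{\tau,1}=3200\Delta\le1/2$. Let $\sigma\le\tau$ be the first time that $x_1=1/2$. Before $\sigma$ we have $\pi_1\le2/k$. By (5) and Cauchy–Schwarz,

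$$
\frac1{16}\le\Big(\int_0^\sigma\frac{\eta R}N\,dt\Big)^2\le\int_0^\sigma\frac{\eta^2x_1}N\,dt\int_0^\sigma\pi_1R^2\,dt\le\frac{2q_\circ\operatorname{Reg}_n}k .
$$

Hence $\operatorname{Reg}_n\ge ck\log(k)/\Delta^2$.

*Case 3: $\tau\le n/2$ and $q_\tau\ge q_\circ$.* By (ii), (iii) and (6), some rival has $x_{\tau,1}-x_{\tau,a}\ge3y_\tau/4$. Therefore

$$
H_{\tau,a}\ge\frac{x_{\tau,1}-x_{\tau,a}}{x_{\tau,1}}-6\Delta\ge\frac1{200}\qquad\text{and}\qquad\frac{x_{\tau,1}}{200}\ge16\Delta .
$$

Let $E$ be the event that $\tau\le n/2$ and some rival has $H_{\tau,a}\ge1/200$ and $x_{\tau,1}/200\ge16\Delta$. It lies in $\mathcal F_\tau$ and contains Case 3. If $\mathbb P(E)\ge1/4$, then Proposition 6 with $\gamma=1/200$ gives $\mathbb E[\operatorname{Reg}_n]\ge cn\Delta/L^3$, since $n\ge CL^3$. ∎

*Proof of Theorem 4.* Let $\rho=70\Delta$. Let $\mathbb P$ be the law on $I(2,\Delta)$, and $\mathbb P'$ the law when the means are $\mu'=(1-17\rho,1,0,\dots,0)$. Let $T$ be the larger of the two expected regrets. We may assume that $16T\le n/2$, since otherwise the claim follows from $n\ge(k/\Delta^2)^4$.

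Put $Z=\theta_2-\theta_1$, and let $\tau$ be the first time at which $|Z|=\rho$, or $|\theta_1|=1$, or $t=16T$. Before $\tau$ we have $\pi_1,\pi_2\le C/k$ and $R\ge1/2$. Hence $\mathbb P'(\tau=16T)\le1/8$.

Under $\mathbb P'$ and before $\tau$, the drift of $Z$ is

$$\eta[(\pi_2-\pi_1)R+17\rho\pi_1]\ge16\rho\,\eta\pi_1.$$

Therefore $\mathbb E'[Z_\tau]\ge0$ and $\mathbb E'\int_0^\tau\eta\pi_1\,dt\le1/16$. Itô's formula for $(Z+\rho)^2$ shows that $[Z]_\tau$ has mean at most $4\rho^2$. Since $[\theta_1]\le[Z]$,

$$\mathbb E'|\theta_{\tau,1}|\le1/16+2\rho\le1/8.$$

Consequently $\mathbb P'(|Z_\tau|=\rho)\ge3/4$. Since $\mathbb E'[Z_\tau]\ge0$, the event $E=\{Z_\tau=\rho\}$ has $\mathbb P'(E)\ge1/4$.

Almost surely, $\int_0^\tau\sum_a\pi_a(\mu_a-\mu'_a)^2\,dt\le Cz$, where $z=\Delta^2T/k$. The rule is blind, so by Girsanov's theorem the density $d\mathbb P'/d\mathbb P$ up to time $\tau$ has second moment at most $e^{Cz}$. By Cauchy–Schwarz, $\mathbb P(E)\ge e^{-Cz}/16$.

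On $E$ we have $H_{\tau,2}=64\Delta$ and $x_{\tau,1}\ge1/4$. Proposition 6 with $\gamma=64\Delta$ gives $T+1\ge cn\Delta^2e^{-Cz}/L^3$. Thus

$$
(1+z)e^{Cz}\ge\frac{cn\Delta^4}{kL^3}\ge\frac{n\Delta^4}{k^2}\ge\sqrt n,
$$

and so $z\ge c\log(n)$. ∎

## 5 Discrete time

In round $t$ the discrete algorithm samples $A_t$ from $\pi_t$, observes a reward $Y_t$ and sets

$$
\theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{A_t}-\pi_t),\qquad\theta_0=\mathbf 0,
$$

where $e_a$ is a standard basis vector. The regret is the sum of the gaps of the first $n$ actions.

A rule now chooses a rate $\eta_t\in[0,1/4]$ and a baseline $b_t\in[0,1]$ before $A_t$ is sampled. It is blind if it uses only past actions, past rewards and independent randomness. The following theorem is proved in Appendix C.

**Theorem 7.** *Suppose that $k\ge C\log(n)^3$, $\Delta\le c$ and $n\ge(k/\Delta^3)^4$. There are two Bernoulli bandits with minimum gap at least $\Delta/3$ such that:*

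- *(a) every rule has $\mathbb E[\operatorname{Reg}_n]\ge ck/\Delta^2$ on the first;*
- *(b) every blind rule has $\mathbb E[\operatorname{Reg}_n]\ge ck\log(n)/\Delta^2$ on one of them.*

This matches the upper bound of Lattimore (2026b) up to logarithmic factors.

## 6 Discussion

**Number of arms.** Some lower limit on $k$ is necessary, since with two arms a constant rate gives regret $O(\log(n)/\Delta)$ (Lattimore, 2026a). We have not optimised the powers of $L$, and the one in the hypothesis of Theorem 3 is large. The best rule for a small fixed $k$ remains unknown.

**Longer horizons.** Regret is non-decreasing in $n$, so a bound proved at one horizon holds at all later ones. A rule may have a better coefficient of $\log(n)$ as $n\to\infty$, but it still pays the initial cost identified here.

**Continuous and discrete time.** Theorem 7 uses one rival and needs a horizon polynomial in $k/\Delta$. We have proved the $k^{1/3}n^{2/3}$ lower bound only for the diffusion.

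**Beyond scalar rates.** Our bounds concern a scalar multiple of the usual gradient estimate. They leave room for improvements from preconditioning, regularisation or a different parametrisation.

## A Technical inequalities

**Lemma 8.** *Let $M$ be a continuous local martingale starting at zero, and let $f,\delta>0$. The probability that $[M]_t\le4\delta y^2$ and $|M_t|\ge y/16$ for some $t$ and some $y\in[f,(n+1)f]$ is at most $C\log(n)e^{-c/\delta}$.*

*Proof.* Cover the range of $y$ by $O(\log n)$ intervals $[p,2p]$. By the exponential martingale inequality, the probability that $[M]_t\le16\delta p^2$ and $|M_t|\ge p/16$ for some $t$ is at most $2e^{-c/\delta}$. ∎

**Lemma 9.** *In the setting of Theorem 3, statements (i)–(iii) hold for all $q\in[q_\circ,1]$ with probability at least $7/8$.*

*Proof.* Since $\Delta\ge1/n$, we can cover $[q_\circ,1]$ by $O(L)$ intervals $[p,2p]$. Fix one. By the reflection principle, (i) fails on it with probability at most $2(j+1)e^{-72\lambda}\le C/\sqrt k$, and (ii) fails with probability at most $e^{-\lambda/4}$.

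For (iii), it suffices that some rival has $\beta_a(p/2)\ge4\sqrt{\lambda p}$ and stays above $\beta_a(p/2)-\sqrt{\lambda p}$ on $[p/2,4p]$. For large $k$, each rival does so with probability at least $e^{-17\lambda}=k^{-1/4}$. By independence, (iii) fails with probability at most $\exp(-(j-1)k^{-1/4})$.

The total failure probability is at most $CLk^{-1/272}\le1/8$. ∎

## B Proof of Lemma 5

We use $k\le n\le e^L$, and that $n\ge k$ exceeds a large absolute constant.

**Part (a).** This is the argument of Lattimore (2026a). The drift of $x_a$ is at most $2\bar\eta^2$, so $x_{t,a}+2\bar\eta^2(n-t)$ is a non-negative supermartingale. By the maximal inequality, (a) fails with probability at most $3ke^{-8L}$.

**Part (b).** Let

$$J_{t,a}=\int_0^t\mathbf 1\{\pi_{s,a}\le e^{-10L}\}\,d\theta_{s,a}.$$

Its total absolute drift is at most $e^{-9L}$ and its quadratic variation is at most $e^{-8L}$. By Doob's inequality, $|J_{t,a}|\le1/(4k)$ for all $a$ and $t\le n$, except with probability $64k^3e^{-8L}$. On this event the following holds.

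> (∗) If $\max_b\theta_b\ge m$ throughout $[s,t)$ and $\theta_{s,a}\le m-11L$, then $\theta_a$ stays within $1/(2k)$ of $\theta_{s,a}$ on $[s,t]$.

Indeed, until $\theta_a$ has moved by $1$ we have $\pi_a\le e^{-10L}$, so its increments are those of $J_a$.

Fix $s$ and define

$$m_r=\max_b\theta_{s,b}-11Lr,\qquad K_r=\{a:\theta_{s,a}\ge m_r\}.$$

Let $r\ge1$, and suppose there is a first time $t\in(s,n]$ at which the largest logit is at most $m_r$. By (∗), each logit outside $K_{r+1}$ moves by at most $1/(2k)$ on $[s,t]$. The logits sum to zero, so

$$
0\ge\sum_{a\in K_{r+1}}(\theta_{t,a}-m_r)\ge\sum_{a\in K_{r+1}}(\theta_{s,a}-m_r)-\frac12\ge11L\big(|K_{r-1}|-|K_{r+1}\setminus K_r|\big)-\frac12 .
$$

Hence $|K_{r+1}|\ge2|K_{r-1}|$. The same holds for every smaller positive $r$, so $k\ge2^{r/2}$ and $r<3L$. The largest logit therefore stays above $\max_b\theta_{s,b}-44L^2$. Applying (∗) with this value of $m$ gives the second claim.

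**Part (c).** Let $S=\sum_{a\le j}\theta_a=-\sum_{a>j}\theta_a$ and $D=61jL^2$. Let $\xi$ be the first time at which $t=n$, or $\max_b\theta_b\ge60L^2$, or $\min_b\theta_b\le-10L$. Up to time $\xi$ we have $|S|\le D$. By Jensen's inequality, the compensator $\Phi$ of $S$ satisfies

$$
d\Phi=(1-R)\sum_{a>j}e^{\theta_a}\,du\ge(1-R)(k-j)e^{-D/(k-j)}\,du\ge\frac k4\,dw .
$$

Since $3D-S\in[2D,4D]$, the process $(3D-S)e^{\Phi/(4D)}$ is a positive supermartingale up to $\xi$. Thus $\mathbb E[e^{\Phi_\xi/(4D)}]\le3/2$, and

$$\mathbb P(w_\xi\ge1/2)\le\tfrac32e^{-k/(32D)}\le n^{-2}.$$

If (a) and (b) hold and $\xi<n$, then $N\ge e^{16L^2}$ on $[\xi,n]$. In that case $w_n-w_\xi\le e^{L-16L^2}<1/2$. The three failure probabilities sum to at most $1/n$. ∎

## C Proof of Theorem 7

Let $L=\log(n)$ and $\rho=560\Delta$. The means are $(2-\Delta_a)/3$, where

$$(\Delta_a)=(0,\Delta,1,\dots,1)\ \text{ under }\mathbb P,\qquad(\Delta_a)=(241\rho,0,1,\dots,1)\ \text{ under }\mathbb P'.$$

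In this appendix, $\Delta_a$ and $R=\sum_a\pi_a\Delta_a$ are three times the true gaps and instantaneous regret. The conditional mean increment of $\theta_a$ is $\frac\eta3\pi_a(R-\Delta_a)$. Accordingly, $u$ has increments $\eta/(3N)$ and $w$ has increments $\mathbf 1\{R\le1/2\}\eta/(3N)$. A tilde denotes the value in the next round, and $\mathbb E_t$ is the conditional expectation before $A_t$ is sampled.

**Step 1: Lemma 5 holds under $\mathbb P$.** Each logit moves by at most $1/4$ per round, and the increment of $\theta_a$ has conditional second moment at most $\eta^2\pi_a$.

For (a), the inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ gives $\mathbb E_t[\tilde x_a]\le x_a+1$. For (b), the drift and predictable variation of $J_a$ obey the same bounds as before, and (∗) follows by induction over rounds. For (c), we still have $|S|\le D$ at time $\xi$. The supermartingale property follows from $(f-s)e^{s/(4D)}\le f$ for $0\le s\le f\le4D$. The rest of Appendix B is unchanged.

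**Step 2: Proposition 6 holds under $\mathbb P$.** Set $F=-\infty$ when $H\le0$, and set $V=0$ when $F\le0$. Overshoots preserve $V\le CL^3$, so only the submartingale property needs proof. Before $\zeta$ we claim that

$$
\tilde V\ge\psi(H)+\psi'(H)(\tilde H-H)+\tilde H\tilde\Lambda=\tilde H\Big(F+\frac3{3+H}+\tilde\Lambda-\Lambda\Big)-\frac{3H}{3+H}.
$$

For $\tilde H>0$ this follows from convexity of $\psi$. For $\tilde H\le0$ we have $H\le1/2$ and $\tilde\Lambda-\Lambda\ge-1/4$, so the right side is negative.

Let $\omega=\log\frac{2-w}{2-\tilde w}$. It is predictable and lies in $[\frac{\tilde w-w}{2-w},\frac12]$. Taking expectations gives

$$
\mathbb E_t[\tilde V]-V\ge\frac{\eta\pi_1}3(\Gamma+\omega h)-\mathbb E_t\big[(\tilde H-H)(\tilde\theta_1-\theta_1)\big].
$$

If $R>1/2$, then $\omega=0$ and $\Gamma\ge0$. Otherwise (3) and (4) give $\Gamma+\omega h\ge\Delta-2\Delta\omega\ge0$.

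For the last term, let $s_a=\eta^2\,\mathbb E_t[(Y_t-b_t)^2\mid A_t=a]$. All means lie in $[1/3,2/3]$, so $s_a\le2s_1$. Drop the non-negative contribution of $A_t=2$ and use $\pi_1\le\pi_2$ to obtain

$$
\begin{aligned}
-\mathbb E_t\big[(\tilde H-H)(\tilde\theta_1-\theta_1)\big]&\ge\pi_1s_1\big[(1+\pi_2-\pi_1)(1-\pi_1)-2(\pi_2-\pi_1)(1-\pi_1-\pi_2)\big]\\
&\ge\pi_1s_1\big[\tfrac12-2\pi_2(1-\pi_2)\big]\ge0 .
\end{aligned}
$$

**Step 3: Creating a head start.** For part (a), let $T$ be the expected regret under $\mathbb P$. For part (b), let it be the larger of the two expected regrets. Put

$$t_0=\lceil48T\rceil,\qquad Z=\theta_2-\theta_1,\qquad U_t=\sum_{s<t}\eta_s\pi_{s,1}/3.$$

We may assume that $t_0\le n/2$. Let $\tau$ be the first round in which $|Z|\ge\rho$, or $|\theta_1|\ge1$, or $U\ge1/24$, or $t=t_0$. Before $\tau$ we have $\pi_1\le3/k$, $\pi_2\le2\pi_1$ and $R\ge1/2$. At $\tau$ we have $U_\tau\le1/12$, $|Z_\tau|\le1$ and $x_{\tau,1}\ge1/4$.

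Consider either law, provided its expected regret is at most $T$. Then $\tau=t_0$ has probability at most $1/8$, and $\mathbb E|\theta_{\tau,1}|\le6\,\mathbb E[U_\tau]$. By Markov's inequality, $|Z_\tau|<\rho$ has probability at most $1/8+30\,\mathbb E[U_\tau]$. Therefore

$$
\mathbb E[U_\tau]\le1/240\quad\Longrightarrow\quad\mathbb E|Z_\tau|\ge3\rho/4.\tag{7}
$$

Let $E=\{Z_\tau\ge\rho/8\}$. Since $2Z_\tau^+=|Z_\tau|+Z_\tau$ and $Z_\tau\le1$,

$$
\mathbb E|Z_\tau|\ge3\rho/4\ \text{ and }\ \mathbb E[Z_\tau]\ge-\rho/4\quad\Longrightarrow\quad E\text{ has probability at least }\rho/8.\tag{8}
$$

On $E$, the hypotheses of Proposition 6 hold with $\gamma=64\Delta$.

**Step 4: Part (a).** Suppose that $T\le ck/\Delta^2$. Under $\mathbb P$ and before $\tau$, we have $|\mathbb E_t[\tilde Z-Z]|\le3\rho(\tilde U-U)$. The total absolute drift of $Z$ is thus at most $\rho/4$, and $\mathbb E[Z_\tau]\ge-\rho/4$.

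Let $\phi(z)=z^2/(2\rho)$ for $|z|\le2\rho$, and $\phi(z)=2|z|-2\rho$ otherwise. For $|z|\le\rho$ we have $|\phi'(z)|\le1$ and

$$\phi(z+s)-\phi(z)-\phi'(z)s\ge\min\Big(\frac{s^2}{2\rho},\frac{|s|}2\Big).$$

With conditional probability at least $\pi_1/3$, arm 1 is played and $|Y_t-b_t|\ge1/2$. In that case $|\tilde Z-Z|\ge\eta/4$. With $\kappa=720\rho\le1/8$,

$$\min\Big(\frac{\eta^2}{32\rho},\frac\eta8\Big)\ge\kappa\eta-8\rho\kappa^2.$$

Our assumption on $T$ gives $8\kappa^2t_0\le k$. Summing over rounds,

$$
2\,\mathbb E|Z_\tau|\ge\mathbb E[\phi(Z_\tau)]\ge\kappa\,\mathbb E[U_\tau]-\frac{8\rho\kappa^2t_0}k-\frac\rho4\ge720\rho\,\mathbb E[U_\tau]-\frac{5\rho}4 .
$$

Together with (7), this shows that $\mathbb E|Z_\tau|\ge3\rho/4$ whatever the value of $\mathbb E[U_\tau]$. By (8) and Proposition 6,

$$T\ge cn\Delta^3/L^3-1\ge k/\Delta^2,$$

which is a contradiction.

**Step 5: Part (b).** Under $\mathbb P'$ and before $\tau$, the mean increment of $Z$ is at least $240\rho(\tilde U-U)$. So $\mathbb E'[Z_\tau]\ge240\rho\,\mathbb E'[U_\tau]\ge0$. With (7) and (8), this gives $\mathbb P'(E)\ge\rho/8$.

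The rule is blind, so in each round before $\tau$ the likelihood ratio of $\mathbb P'$ to $\mathbb P$ has conditional second moment at most $1+C\Delta^2/k$. By Cauchy–Schwarz, $\mathbb P(E)\ge c\Delta^2e^{-Cz}$, where $z=\Delta^2T/k$. Proposition 6 now gives

$$
(1+z)e^{Cz}\ge\frac{cn\Delta^6}{kL^3}\ge\sqrt n,
$$

and hence $T\ge ck\log(n)/\Delta^2$. ∎
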